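# Sharp Lower Bounds for Frank–Wolfe and Its Variants on Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $p$-uniformly convex set, the Frank–Wolfe (FW) algorithm minimizes a smooth convex function with a Hölderian error bound of exponent $\theta$ at the rate $O(T^{-p/(p-2\theta)})$. Halbey, Roux and Pokutta (2026) showed that this rate is attained for $p\ge3$ and $\theta=1/2$, under exact line search or short steps. They asked what happens for smaller $\theta$, for open-loop step sizes, and for away and pairwise steps. We prove the lower bound $\Omega(T^{-p/(p-2\theta)})$ in all three settings, for every $p\ge2$ and $\theta\in(0,1/2]$. For FW and away-step FW with line search or short steps, we also determine the dependence on the smoothness, error-bound and curvature constants. Each lower bound holds along one infinite trajectory in the plane.

## 1 Introduction

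The Frank–Wolfe algorithm (Frank and Wolfe, 1956) treats the problem
$$\min_{x\in\mathcal C}f(x),$$
with $f$ smooth and convex and $\mathcal C\subset\mathbb R^d$ compact and convex, by calling a linear minimization oracle (LMO) for $\mathcal C$. Its general rate $O(1/T)$ (Jaggi, 2013) improves when $\mathcal C$ is curved. If $\mathcal C$ is $p$-uniformly convex and $f$ satisfies a Hölderian error bound (HEB) with exponent $\theta$, Kerdreux et al. (2021) obtain $O(T^{-\nu})$, where
$$\nu=\frac{p}{p-2\theta}.$$

The main theorem of Halbey, Roux and Pokutta (2026), cited below as HRP, shows that $\nu$ is the correct exponent for $p\ge3$ and $\theta=1/2$, under exact line search or short steps. For $\theta<1/2$ their lower bound has the larger exponent $p/(2\theta(p-1))$. At $p=3$ and $\theta=1/4$, for example, the worst case is left between $T^{-3}$ and $T^{-6/5}$. We show that the upper bound is attained throughout, and that the usual modifications of FW do not improve on it.

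**Contributions.** For every $p\ge2$ and $\theta\in(0,1/2]$ we prove the following.

- With exact line search or short steps, FW has a trajectory on the $\ell_p$ ball whose primal gap is asymptotic to an explicit multiple of $T^{-\nu}$ (Theorem 3).
- The same order is attained with the step sizes $\ell/(t+\ell)$, for every $\ell\ge2$ (Theorem 4).
- Away-step FW and pairwise FW obey the lower bound $\Omega(T^{-\nu})$ (Theorem 5). In particular, neither converges linearly in general when both the set and the objective are strongly convex.
- For FW and away-step FW, the worst-case coefficient of $T^{-\nu}$ has order $(L(\mu/\alpha)^{2/p})^\nu$ whenever $L$ exceeds a threshold (Corollary 7).

**Related work.** Table 1 compares the exponents.

*Upper bounds.* Garber and Hazan (2015) treated $p=2$, $\theta=1/2$, and Kerdreux et al. (2021) treated general $p$ and $\theta$. The rate $O(T^{-\nu})$ also holds for the steps $\ell/(t+\ell)$ with integer $\ell\ge2$. See Wirth et al. (2023) for $\ell=4$, Wirth et al. (2025) for $\ell\ge3$, and Pokutta (2026a) for $\ell=2$. The last paper also proves $o(1/T)$ convergence without an error bound, and shows that this can be slower than every $T^{-1-\eta}$.

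*Lower bounds.* Halbey et al. (2026) proved $\Omega(T^{-2})$ on the Euclidean ball, with a start that depends on $T$. Pokutta (2026b) reports two refinements from a separate work, listed there as 2026e, which we know only through that account. They are a single slow start on the Euclidean ball and trajectories of order $T^{-p/(p-1)}$ on planar $\ell_p$ balls. We therefore do not claim the exponent of Theorem 3 as new when $\theta=1/2$. For active-set methods, the closest result is the $\Omega(T^{-2})$ bound of Pokutta (2026b) for fully corrective FW, on a strongly convex set chosen for each $T$.

*Adjacent settings.* Grimmer and Liu (2026) and Pokutta (2026b) study arbitrary LMO methods in high dimension. For strongly convex objectives the latter finds the optimal rate $T^{-(p+2)/(p-1)}$. This is faster than $T^{-p/(p-1)}$, so our bounds cannot be deduced from oracle complexity.

| Method | Upper bound | Earlier lower bounds | Lower bound here |
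|---|---|---|---|
| FW, line search or short step | $T^{-\nu}$ | $T^{-\nu}$ for $\theta=\frac12$; $T^{-\frac{p}{2\theta(p-1)}}$ for $p\ge3$ with line search | $T^{-\nu}$ |
| FW, steps $\ell/(t+\ell)$ | $T^{-\nu}$ | asked in HRP | $T^{-\nu}$ |
| Away-step FW | $T^{-\nu}$ (Proposition 6) | asked in HRP | $T^{-\nu}$ |
| Pairwise FW | not treated | asked in HRP | $T^{-\nu}$ |

*Table 1: Rates for smooth $\theta$-HEB objectives on $p$-uniformly convex sets.*

**Preliminaries.** Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathcal C$. We write $x^*$ for the minimizer and $h_t=f(x_t)-f(x^*)$. The set $\mathcal C$ is *$(\alpha,p)$-uniformly convex* if
$$\eta x+(1-\eta)y+\eta(1-\eta)\alpha\|x-y\|^p e\in\mathcal C$$
for all $x,y\in\mathcal C$, $\eta\in[0,1]$ and $\|e\|\le1$. The function $f$ satisfies the *$(\mu,\theta)$-HEB* if $\|x-x^*\|\le\mu(f(x)-f(x^*))^\theta$ on $\mathcal C$. Throughout,
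$$p\ge2,\qquad m=\frac1\theta\ge2,\qquad q=\frac p{p-1},\qquad \kappa=m-\frac2p\ge1,\qquad\text{so that}\quad \nu=\frac m\kappa .$$

## 2 Lower bound for line search and short steps

Write $x=(u,w)\in\mathbb R^2$ and call $u$ the *height*. Our model problem is to minimize
$$f_a(u,w)=a\theta|u|^{m}+\tfrac12w^2\qquad\text{over}\qquad B=\{|1-u|^p+|w|^p\le1\},\tag{1}$$
where $0<a\le a_0:=2^{2-m}/(m-1)$. The set $B$ is a translated $\ell_p$ ball and is $p$-uniformly convex (see Kerdreux et al., 2021). On $B$ the function $f_a$ is strictly convex and $1$-smooth, with $x^*=0$. Since $f_a\ge a\theta\max(|u|,|w|)^m$ on $B$, it satisfies the HEB with
$$\mu=\sqrt2\,(a\theta)^{-\theta}.\tag{2}$$
For $\theta=1/2$ it is a strongly convex quadratic.

FW computes $v_t=\arg\min_{v\in\mathcal C}\langle\nabla f(x_t),v\rangle$, puts $d_t=v_t-x_t$ and $\gamma_{\max}=1$, and moves to $x_{t+1}=x_t+\gamma_td_t$. The two step-size rules are
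$$\gamma_t\in\arg\min_{0\le\gamma\le\gamma_{\max}}f(x_t+\gamma d_t)\qquad\text{and}\qquad\gamma_t=\min\Big\{\gamma_{\max},\frac{-\langle\nabla f(x_t),d_t\rangle}{L\|d_t\|^2}\Big\}.\tag{3}$$
For $f_a$ the short step may use any $L\ge1$. In formulas for exact line search on $f_a$, read $L=1$.

For $u>0$ define the *tilt* $\sigma(x)=-w/(au^{m-1})$. Then $\nabla f_a(x)=au^{m-1}(1,-\sigma)$, so the LMO minimizes
$$\Lambda_\sigma(u,w)=u-\sigma w .$$
The lower boundary of $B$ is the graph $u=\varphi(w)=1-(1-|w|^p)^{1/p}$. On $B$ the LMO returns $(\varphi(s),s)$ with $\varphi'(s)=\sigma$, that is,
$$\operatorname{sign}s=\operatorname{sign}\sigma,\qquad |s|^p=\frac{|\sigma|^q}{1+|\sigma|^q}.\tag{4}$$

### 2.1 Finding a slow trajectory

Following HRP, we rescale the transverse coordinate. The appropriate variable for (1) is $y=|\sigma|/u^{1/q}$. Put
$$E(y)=y^{1-q}-\frac yp,\qquad F(y)=\frac{y+E(y)}L-y=\frac{y^{1-q}}L-\Big(1-\frac1{qL}\Big)y .$$
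The map $F$ is strictly decreasing on $(0,\infty)$. Its fixed point is $y_*=z^{1/q}$, where
$$z=\frac1{2L-1/q}<1 .$$

**Lemma 1.** *Let $J\subset(0,1)$ be a compact interval on which $F>0$. Points with $y\in J$ and small $u>0$ lie in $B$. As $u\to0$, uniformly for $y\in J$, one FW step gives*
$$y'=F(y)+o(1),\qquad u-u'=\frac aL\,E(y)\big(y+E(y)\big)\,u^{1+\kappa}\,(1+o(1)).$$

The derivative $F'(y_*)=\frac1L-1-\frac2{p-1}$ can have modulus below, equal to or above one. The next statement covers all three cases.

**Proposition 2.** *There is $x_0\in B$ whose FW trajectory satisfies $u_t\downarrow0$ and $y_t\to y_*$.*

### 2.2 Deriving the rate

Along this trajectory, Lemma 1 gives $u_t-u_{t+1}\sim aKu_t^{1+\kappa}$ with
$$K=2y_*E(y_*)=2z^{1-2/p}\Big(1-\frac zp\Big).$$

**Theorem 3.** *Let $p\ge2$, $\theta\in(0,1/2]$ and $0<a\le a_0$. Run FW on (1) with exact line search, or with short steps for any $L\ge1$. For a suitable $x_0$,*
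$$h_T\sim\theta\,a^{1-\nu}(\kappa K)^{-\nu}\;T^{-p/(p-2\theta)}\qquad(T\to\infty).$$

For $\theta=1/2$ and $a=L=1$, the constant is $\frac12\big(\frac{p+1}p\big)^2\big(\frac p{4(p-1)}\big)^{p/(p-1)}$. This agrees with HRP, whose objective is $2f_1$.

The scaled variable and the map $F$ with $L=1$ come from HRP. Our argument departs from theirs in two places. First, they reach $\theta<1/2$ by raising the quadratic to a power, which leaves the line-search iterates unchanged. We flatten the objective in the normal direction only. The transverse curvature then forces shorter steps, and the iterates themselves slow down. Second, they follow a fixed-point curve by contraction. We use a trapping or shooting argument that needs no derivative estimates for the one-step map.

## 3 Extension to open-loop step sizes

With $\gamma_t=\ell/(t+\ell)$ the first steps are long, so a local analysis near $x^*$ is not enough. We instead prescribe all LMO answers and then fit the transverse part of the objective to them. Fitting an objective to prescribed first-order data is familiar from performance estimation (Taylor et al., 2017) and from the FW counterexamples of Bolte et al. (2024).

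**Theorem 4.** *Let $p\ge2$, $\theta\in(0,1/2]$ and $\ell\ge2$. There are a smooth, strongly convex $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=\chi'(0)=0$, a point $x_0\in B$ and $c>0$ such that FW with $\gamma_t=\ell/(t+\ell)$, applied to $f(u,w)=\theta|u|^m+\chi(w)$ on $B$, satisfies*
$$h_T\sim c\,T^{-p/(p-2\theta)} .$$

This objective is smooth and satisfies a $\theta$-HEB on $B$. It is strongly convex when $\theta=1/2$. Hence the open-loop upper bounds quoted in Section 1 are sharp.

## 4 Extension to away and pairwise steps

We use the standard versions of both methods (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015). They store $x_t$ as a convex combination, with positive weights, of an active set $\mathcal A_t$ of extreme points. Let $\bar v_t$ maximize $\langle\nabla f(x_t),\cdot\rangle$ over $\mathcal A_t$, and let $\lambda$ be its weight.

- *Away-step FW* takes a FW step if the FW gap $\langle\nabla f(x_t),x_t-v_t\rangle$ is at least the away gap $\langle\nabla f(x_t),\bar v_t-x_t\rangle$. Otherwise it uses $d_t=x_t-\bar v_t$ and $\gamma_{\max}=\lambda/(1-\lambda)$.
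- *Pairwise FW* uses $d_t=v_t-\bar v_t$ and $\gamma_{\max}=\lambda$.

The step size is given by (3), and atoms of weight zero are removed.

We keep the objective $f_a$ and replace $B$ by a subset with corners at the scales $|w|\approx4^{-k}$, $u\approx4^{-pk}$. To pass from one scale to the next, a method must shift a constant amount of weight between corners. The transverse curvature of $f_a$ lets it shift only $O(u^\kappa)$ per step. The main difficulty is to control the steps that remove an atom, since these stop before the line minimizer.

**Theorem 5.** *Let $p\ge2$, $\theta\in(0,1/2]$ and $0<a\le a_0$. Consider away-step FW or pairwise FW, with exact line search or short steps ($L=1$). There are an $(\alpha_p,p)$-uniformly convex compact set $\mathcal C\subset B$ containing $0$ and an initialization such that, for the objective $f_a$,*
$$\liminf_{T\to\infty}T^{p/(p-2\theta)}\,h_T\ge c_{p,\theta}\,a^{1-\nu}.$$
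*Here $\alpha_p>0$ depends only on $p$, and $c_{p,\theta}>0$ only on $p$ and $\theta$.*

*Away-step FW starts at an extreme point. Pairwise FW starts with weight $1/2$ on each of two extreme points. With line search it can also start at one extreme point, if ties for $\bar v_t$ go to the older atom.*

For away-step FW, the argument of Garber and Hazan (2015) and Kerdreux et al. (2021), together with the usual count of removed atoms, gives a matching upper bound.

**Proposition 6.** *Let $\mathcal C$ be compact and $(\alpha,p)$-uniformly convex. Let $f$ be convex and $L$-smooth and satisfy the $(\mu,\theta)$-HEB. Then FW and away-step FW, with either rule in (3), satisfy*
$$\limsup_{T\to\infty}T^\nu h_T\le\big(64\,\nu\, L(\mu/\alpha)^{2/p}\big)^\nu .$$

Rescaling Theorems 3 and 5 shows that all three constants enter this bound correctly.

**Corollary 7.** *There are $C,c>0$, depending only on $p$ and $\theta$, with the following property. Let $L\mu^{m}\alpha^{(m-2)/(p-1)}\ge C$. For each of FW, away-step FW and pairwise FW, and each rule in (3), some planar instance satisfying the hypotheses of Proposition 6 has a trajectory with*
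$$\liminf_{T\to\infty}T^\nu h_T\ge c\,\big(L(\mu/\alpha)^{2/p}\big)^\nu .$$

The rates in Theorems 3–5 persist in every dimension $d\ge2$. Add $\frac12\sum_{i\ge3}x_i^2$ to the objective, and form $B$ and the sets of Lemma 10 in $\mathbb R^d$. These sets are symmetric under reflection in the $(u,w)$-plane and their LMO answers are unique, so the iterates stay in that plane.

## 5 Conclusion

For all $p\ge2$ and $\theta\in(0,1/2]$, the worst-case exponent of FW is exactly $p/(p-2\theta)$ under line search, short steps and the standard open-loop rules. Away steps leave this exponent unchanged, and pairwise steps cannot improve it.

**Open questions.** We give no matching upper bound for pairwise FW, where steps that exchange one atom for another obstruct the count in Proposition 6. We also do not know whether Theorem 5 holds on the $\ell_p$ ball itself, which has no corners.

## A Proofs

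The *slope* of a line is $du/dw$. The *free step* along a line is the step that a rule in (3) takes when $\gamma$ is unrestricted. It depends only on the current point and the line. Every step taken under (3) is a free step or an initial part of one.

**Lemma 8.** *Fix $M>0$. Let $x=(u,w)$, $u>0$, have tilt $\sigma$. Let $x'$ be the result of the free step for $f_a$ along a line of slope $\rho$, where $|\sigma|,|\rho|\le Mu^{1/q}$. Then, uniformly as $u\to0$,*
$$w'-w=\frac aL u^{m-1}(\sigma-\rho)(1+o(1)),\qquad u'-u=\rho(w'-w),\qquad\sigma'=\sigma+\frac{\rho-\sigma}L+o(u^{1/q}).$$
*For small $u$, every point of $[x,x']$ has tilt between $\sigma$ and $\rho$, and height within $3M^2au^{1+\kappa}$ of $u$. With line search, $\sigma'=\rho$.*

*Proof.* Consider $x(\delta)=(\tilde u,\tilde w)=(u+\rho\delta,w+\delta)$ for $|\delta|\le3Mau^{m-1+1/q}$. Since $m-1+2/q=1+\kappa$, we have $|\tilde u-u|\le3M^2au^{1+\kappa}$ and $\rho\tilde w=O(u^{1+\kappa})$. Hence
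$$\frac{d}{d\delta}\sigma(x(\delta))=-\frac{1-(m-1)\rho\tilde w/\tilde u}{a\tilde u^{m-1}}=-\frac{1+o(1)}{au^{m-1}},\qquad\frac d{d\delta}f_a(x(\delta))=a\tilde u^{m-1}\big(\rho-\sigma(x(\delta))\big).$$
So the tilt is strictly monotone on this range. It equals $\rho$ at a point $\delta^*=au^{m-1}(\sigma-\rho)(1+o(1))$ of the range, and $\delta^*$ is the line minimizer.

The short step is $\delta=au^{m-1}(\sigma-\rho)/(L(1+\rho^2))$. It lies between $0$ and $\delta^*$, because the second derivative of $f_a(x(\delta))$ is at most $1+\rho^2$. As $\rho\to0$, all claims follow. ∎

We also use a summation rule. If $u_t>0$, $u_t\to0$ and $u_t-u_{t+1}=(A+o(1))u_t^{1+\kappa}$, then $u_{t+1}^{-\kappa}-u_t^{-\kappa}\to\kappa A$, and so
$$u_T^{-\kappa}/T\to\kappa A.\tag{5}$$
If we only have $|u_t-u_{t+1}|\le Au_t^{1+\kappa}$ for large $t$, the same computation gives $\limsup u_T^{-\kappa}/T\le\kappa A$.

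### Proof of Lemma 1

By symmetry assume $\sigma=yu^{1/q}>0$. We have $|w|=O(u^{m-1/p})=o(u^{1/p})$. Thus $\varphi(w)=o(u)$ and $x\in B$. By (4),
$$s=y^{q-1}u^{1/p}(1+o(1)),\qquad\varphi(s)=\frac{y^qu}p(1+o(1)).$$
The FW line therefore has slope
$$\rho=\frac{\varphi(s)-u}{s-w}=-E(y)u^{1/q}(1+o(1)),$$
where $E>0$ on $(0,1)$. By Lemma 8, the free step has
$$w'-w=\frac aL\,(y+E(y))\,u^{m-1/p}(1+o(1)).$$
This is positive and $o(s)$, so the step size lies in $(0,1)$ and FW takes the free step. Lemma 8 now gives $\sigma'=-(F(y)+o(1))u^{1/q}$ and the formula for $u-u'$. Since $u'/u\to1$, we get $y'=F(y)+o(1)$. ∎

### Proof of Proposition 2

Let $\bar y>y_*$ be the zero of $F$. The map $F\circ F$ is analytic on $(0,\bar y)$ and tends to $+\infty$ at $\bar y$. It is therefore not the identity, and its fixed points are isolated. Choose a compact interval $J_0\subset(0,\min\{1,\bar y\})$, with $y_*$ in its interior, that contains no other fixed point of $F\circ F$.

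Take $y_+\in J_0$ slightly above $y_*$. The numbers $F(y_+)$ and $F^{-1}(y_+)$ lie in $J_0$, are smaller than $y_*$, and are distinct. Choose $y_-$ strictly between them and put $J=[y_-,y_+]$. Fix a small $u_0$ and parametrize the starts with $\sigma>0$ by $y_0\in J$. By Lemma 1, the height stays positive and decreases as long as $y_t\in J$. We claim that some start keeps $y_t\in J$ forever.

*Case 1: $F^{-1}(y_+)<y_-<F(y_+)$.* Then $F$ maps $J$ into its interior. By Lemma 1, every $y_0\in J$ works when $u_0$ is small.

*Case 2: $F(y_+)<y_-<F^{-1}(y_+)$.* By Lemma 1, at all heights up to a small $u_0$, the value $y=y_-$ gives $y'>y_+$ and the value $y=y_+$ gives $y'<y_-$. We use the classical nested-interval form of shooting. Put $I_0=J$. Suppose $I_t$ is a compact interval of starts for which $y_0,\dots,y_t\in J$, and that $y_0\mapsto y_t$ maps $I_t$ onto $J$. Then $y_{t+1}$ is continuous on $I_t$ and takes values on both sides of $J$. So it maps some compact subinterval $I_{t+1}$ onto $J$. Any point of $\bigcap_tI_t$ works.

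Along the resulting trajectory, $u_t-u_{t+1}\ge cu_t^{1+\kappa}$ for some $c>0$, so $u_t\downarrow0$. Hence $y_{t+1}=F(y_t)+o(1)$. As $F$ is continuous and decreasing, it exchanges $\liminf y_t$ and $\limsup y_t$. Both are fixed points of $F\circ F$ in $J_0$, so both equal $y_*$. ∎

### Proof of Theorem 3

Take the trajectory of Proposition 2. Since $(y_*+E(y_*))/L=2y_*$, Lemma 1 and (5) give $u_T\sim(\kappa aKT)^{-1/\kappa}$. Also $w_T^2=O(u_T^{m+\kappa})$. Therefore $h_T\sim a\theta u_T^m\sim a\theta(\kappa aKT)^{-\nu}$. ∎

### Proof of Theorem 4

We need a form of the lemma of Chung (1954).

**Lemma 9.** *Let $Y_{n+1}=(1-\eta_n)Y_n+\eta_nZ_n$, where $n\eta_n\to\ell$, $n^rZ_n\to Z>0$ and $0<r<\ell$. Then $Y_n/Z_n\to\ell/(\ell-r)$ and $n(1-Y_{n+1}/Y_n)\to r$.*

*Proof.* The sequence $\zeta_n=n^rY_n-\ell Z/(\ell-r)$ satisfies
$$\zeta_{n+1}=\Big(1-\frac{\ell-r+o(1)}n\Big)\zeta_n+o(1/n),$$
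so it tends to $0$. The second claim follows from $1-Y_{n+1}/Y_n=\eta_n(1-Z_n/Y_n)$. ∎

Write $A_t\simeq B_t$ if $A_t/B_t$ has a finite positive limit.

*The trajectory.* Let $b=1/(pm-2)$. Then $b\le1/2$ and $pb\le1$, so $pb<\ell$ and $1+b<\ell$. Define
$$s_0=\tfrac12,\qquad s_{t+1}=\Big(1-\frac b{t+\ell}\Big)s_t,\qquad v_t=\big(\varphi(s_t),(-1)^ts_t\big).$$
Then $s_t$ decreases strictly and $s_t\simeq t^{-b}$. Set $x_1=v_0$ and $x_{t+1}=(1-\gamma_t)x_t+\gamma_tv_t$. Writing $x_t=(u_t,(-1)^{t-1}W_t)$, we have
$$u_{t+1}=(1-\gamma_t)u_t+\gamma_t\varphi(s_t),\qquad W_{t+1}=\gamma_ts_t-(1-\gamma_t)W_t .$$
Since $\gamma_0=1$, these identities also hold at $t=0$, whatever $x_0$ is.

By induction $u_t>u_{t+1}>\varphi(s_t)$ for $t\ge1$. Lemma 9 gives $u_t\simeq t^{-pb}$ and $t(1-u_{t+1}/u_t)\to pb$. Put
$$G_t=u_t^{m-1}\varphi'(s_t).$$
This sequence is positive and strictly decreasing. As $s\downarrow0$ we have $\varphi'(s)\sim s^{p-1}$ and $s\varphi''(s)/\varphi'(s)\to p-1$. Since $(m-1)pb+(p-1)b=1+b$, it follows that $G_t\simeq t^{-1-b}$ and $t(1-G_{t+1}/G_t)\to1+b$. Hence
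$$G_t-G_{t+2}\simeq t^{-2-b}.\tag{6}$$

Two steps of the recursion for $W$ give $W_{t+2}=(1-\Gamma_t)W_t+\Gamma_tc_t$, with
$$\Gamma_t=\frac{\ell(2t+\ell+1)}{(t+\ell)(t+\ell+1)},\qquad c_t=\frac{(\ell-1-b)\,s_t}{2t+\ell+1}.$$
Here $\Gamma_0=1$, $\Gamma_t\in(0,1)$ for $t\ge1$, and $c_t\simeq t^{-1-b}$ is positive and strictly decreasing. We have $W_1=s_0>c_1$ and $W_2=c_0>c_2$. By induction,
$$W_t>W_{t+2}>c_t>0\qquad(t\ge1).$$
Lemma 9, applied to each parity class of $t$, gives $W_t/c_t\to\ell/(\ell-1-b)$. Hence
$$W_t-W_{t+2}=\Gamma_t(W_t-c_t)\simeq t^{-2-b}.\tag{7}$$

*The objective.* Set $\chi'(0)=0$. For odd $t\ge1$ set $\chi'(W_t)=G_t$, and for even $t\ge2$ set $\chi'(-W_t)=-G_t$. Interpolate linearly, continue with slope $1$ outside $[-W_2,W_1]$, and let $\chi(0)=0$.

The slopes $(G_t-G_{t+2})/(W_t-W_{t+2})$ are positive, and by (6) and (7) they have a finite positive limit. So they are bounded above and bounded away from zero. Also $\chi'$ is continuous at $0$. Thus $\chi$ is smooth and strongly convex.

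For $t\ge1$, the gradient $\nabla f(x_t)$ is a positive multiple of $(1,-(-1)^t\varphi'(s_t))$, so the LMO returns $v_t$. For the start, take a small $u_0>0$ and solve $\chi'(w_0)=-u_0^{m-1}\varphi'(s_0)$. Then $w_0=O(u_0)$, so $x_0=(u_0,w_0)\in B$, and the LMO returns $v_0$. Hence $(x_t)$ is the FW trajectory.

Finally, $u_T^m\simeq T^{-pbm}$ with $pbm=\nu\le2$, while $\chi(\pm W_T)=O(T^{-2-2b})$. So $h_T\simeq T^{-\nu}$. ∎

### Proof of Proposition 6

Let $h_t>0$, $g=\nabla f(x_t)$ and $G=-\langle g,d_t\rangle\ge h_t$. Convexity and the HEB give $\|g\|\ge h_t^{1-\theta}/\mu$. Uniform convexity with $\eta=1/2$ gives
$$\langle g,x-v_t\rangle\ge\tfrac\alpha2\|g\|\,\|x-v_t\|^p\qquad(x\in\mathcal C).$$
The left side is at most $2G$ for $x=x_t$ and, in away-step FW, for $x=\bar v_t$. Thus $\|d_t\|\le2\big(4G/(\alpha\|g\|)\big)^{1/p}$. With $N=L(\mu/\alpha)^{2/p}$ we obtain
$$\frac{G^2}{2L\|d_t\|^2}\ge\frac{h_t^{2-2\theta/p}}{32N}=\frac{h_t^{1+1/\nu}}{32N}.$$

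If $G/(L\|d_t\|^2)\le\gamma_{\max}$, both rules decrease $f$ by at least this amount. Otherwise both rules take $\gamma_{\max}$. In that case a FW step gives $h_{t+1}\le h_t/2$, and an away step removes an atom without increasing $f$.

Only FW steps add atoms, so at most $(T+|\mathcal A_0|)/2$ of the first $T$ steps are away steps of this kind. Hence $h_t\to0$. For large $t$, each remaining step increases $h_t^{-1/\nu}$ by at least $1/(32\nu N)$. Summing proves the claim. ∎

### Proof of Theorem 5

The sets are built from prescribed LMO answers. The next lemma is a power-type version of the interpolation of strongly convex sets (see Luner and Grimmer, 2024).

**Lemma 10.** *Let $(P_i,n_i)$ be a family with $P_i\in B$ and $0<\|n_i\|\le2$, in which points may repeat. Suppose that, for some $c>0$,*
$$\langle n_i,P_j-P_i\rangle\ge c\|P_j-P_i\|^p\qquad\text{for all }i,j.\tag{8}$$
*Then there is a compact $(\alpha,p)$-uniformly convex set $\mathcal C\subset B$, with $\alpha=\alpha(c,p)$, on which each $\langle n_i,\cdot\rangle$ has the unique minimizer $P_i$.*

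*Proof.* Let $g_i(x)=c\|x-P_i\|^p-\langle n_i,x-P_i\rangle$ and $\mathcal C=B\cap\bigcap_i\{g_i\le0\}$. By (8), $\mathcal C$ contains every $P_j$, and the statement on minimizers is immediate.

The parallelogram law gives $\|\frac{x+y}2\|^p+\|\frac{x-y}2\|^p\le\frac12(\|x\|^p+\|y\|^p)$. By convexity this implies
$$g_i(\eta x+(1-\eta)y)\le\eta g_i(x)+(1-\eta)g_i(y)-2^{1-p}c\,\eta(1-\eta)\|x-y\|^p .$$
The set $\{g_i\le0\}$ lies within distance $r=(2/c)^{1/(p-1)}$ of $P_i$. Within distance $r+1$ of $P_i$, the function $g_i$ is Lipschitz with constant $H=cp(r+1)^{p-1}+2$. So $\{g_i\le0\}$ is $p$-uniformly convex with constant $\min\{2^{1-p}c/H,(2r)^{-p}\}$. An intersection of $(\alpha,p)$-uniformly convex sets is again $(\alpha,p)$-uniformly convex. ∎

In both constructions the points tend to $0$, so $0\in\mathcal C$. We will show that
$$|u_t-u_{t+1}|\le C_p\,a\,u_t^{1+\kappa}\qquad\text{for all large }t,\tag{9}$$
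and that $u_t\to0$. The summation rule and $h_T\ge a\theta u_T^m$ then prove the theorem. Below, $k_0$ is large and $o(1)$ refers to $k\to\infty$, uniformly over the steps of phase $k$.

#### Away-step FW

*The set.* Put $\tau=4^{p-1}\ge4$, $s_k=(-1/4)^k$ and $P_k=(|s_k|^p,s_k)\in B$ for $k\ge k_0-1$. *Frame $k$* is the rescaling
$$\hat u=\frac u{|s_k|^p},\qquad\hat w=-\frac w{s_k},\qquad\hat\sigma=-\frac{\sigma s_k}{|s_k|^p},$$
in which $\Lambda_\sigma=|s_k|^p(\hat u-\hat\sigma\hat w)$. Slopes are rescaled like tilts. Passing from frame $k$ to frame $k+1$ multiplies $\hat\sigma$ by $-\tau$. In frame $k$,
$$X:=P_{k-1}=(4\tau,4),\qquad Y:=P_k=(1,-1),\qquad Z:=P_{k+1}=\big(\tfrac1{4\tau},\tfrac14\big).$$

For $k\ge k_0$, attach to $P_k$ all vectors $(1,-\sigma)$ with $\omega:=-\hat\sigma\in[\tau,\tau^2]$ in frame $k$. For $j\ne k$ and $r=s_j/s_k$,
$$\Lambda_\sigma(P_j-P_k)=|s_k|^p\big(|r|^p-1-\omega(r-1)\big).$$
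There are three possibilities for $r$.

- If $r\le1/16$, the bracket is at least $|r|^p+1$.
- If $r=16$, then $r^p=16\tau^2$, and the bracket is at least $\tau^2-1\ge r^p/32$.
- If $r\ge256$, then $\omega r\le r^p/16$, and the bracket is at least $r^p/2$.

Since $\|P_j-P_k\|\le3\max(|s_j|,|s_k|)$, condition (8) holds with $c=3^{-p}/32$.

To each of the two outermost points $P_k$, $k\in\{k_0-1,k_0\}$, also attach $(0,-\operatorname{sign}s_k)$. For these vectors and $j\neq k$, the left side of (8) is at least $\frac{15}{16}\max(|s_j|,|s_k|)$, so (8) still holds.

Let $\mathcal C$ be the set from Lemma 10. In frame $k\ge k_0$, its LMO returns
$$Y\ \text{ for }\hat\sigma\in[-\tau^2,-\tau],\qquad Z\ \text{ for }\hat\sigma\in[1,\tau].\tag{10}$$
In frame $k_0$ it returns $Y$ for all $\hat\sigma\le-\tau$.

*Phases.* Say that the method is in *phase $k$* if, in frame $k$,
$$\{X,Y\}\subset\mathcal A_t\subset\{X,Y,Z\}\qquad\text{and}\qquad\hat\sigma\in[-\tau^2,\tau].$$
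Then $\hat w=-a\hat\sigma\hat u^{m-1}|s_k|^{p\kappa}=o(1)$. The axis $\hat w=0$ meets the segment $XY$ at height $(4\tau+4)/5\in[4,\tau]$. It meets $YZ$ at height $(\tau+1)/(5\tau)\in(\frac15,\frac14]$. Hence $\frac15-o(1)\le\hat u\le\tau+o(1)$. The lines from $x_t$ to $X$, $Y$ and $Z$ therefore have slopes
$$\begin{aligned}\hat\rho_X&=\tau-\hat u/4+o(1)\in(0,\tau),\\ \hat\rho_Y&=\hat u-1+o(1)\in(-1,\tau),\\ \hat\rho_Z&=1/\tau-4\hat u+o(1)\in(-\tau^2,0).\end{aligned}\tag{11}$$

*Steps within a phase.* Let $D(P)=\Lambda_\sigma(P-x_t)/|s_k|^p$. Up to a common positive factor, the FW gap is $-D(v_t)$ and the away gap is $D(\bar v_t)$. Up to errors $o(1)$,
$$D(X)=4\tau-4\hat\sigma-\hat u,\qquad D(Y)=1+\hat\sigma-\hat u,\qquad D(Z)=\tfrac1{4\tau}-\tfrac{\hat\sigma}4-\hat u .$$
The point $Z$ lies strictly below the segment $XY$, so $\bar v_t\in\{X,Y\}$.

Suppose $\hat\sigma\le1$. The $\hat w$-coordinate of the LMO answer is nondecreasing in $\hat\sigma$, so by (10) it lies in $[-1,\frac14]$. The height of the answer is nonnegative. Thus $-D(v_t)\le\hat u+|\hat\sigma|+o(1)$, and
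$$D(X)+D(v_t)\ge4\tau-2\hat u-5-o(1)\ge2\tau-5-o(1)>0 .$$
So the method takes an away step.

Suppose $\hat\sigma\ge1$. Then $v_t=Z$ and $D(Y)+D(Z)\ge\frac74-2\hat u-o(1)$. Together, the two cases show:
$$\text{a FW step in phase $k$ points to $Z$ and requires }\hat u>\tfrac12.\tag{12}$$

Every step in phase $k$ therefore follows one of the lines in (11). Lemma 8 applies with $M$ depending only on $p$. It gives (9), keeps $\hat\sigma$ in $[-\tau^2,\tau]$, and shows that $\hat u$ and $\hat w$ change by $o(1)$. Since $\hat w$ remains $o(1)$, the atom $Y$ stays active and no FW step has size $1$. So the phase continues until an away step removes $X$.

*Change of phase.* Assume that phase $k$ began on the segment $XY$, and hence at $\hat u\ge4-o(1)$. When $X$ is removed, the iterate lies on $YZ$, both $Y$ and $Z$ are active, and $\hat u\le\frac14+o(1)$.

Consider the maximal run of consecutive away steps from $X$ with which the phase ends. The run stays on a single line of slope in $(0,\tau)$, with $\hat w=o(1)$. So it begins at $\hat u\le\frac14+o(1)$, and it must be preceded by another step of the same phase. That step starts at $\hat u\le\frac12$, so by (12) it is an away step from $Y$. This requires
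$$0<D(Y)=(1+\hat w)(\hat\sigma-\hat\rho_Y).$$
By Lemma 8 and (11), the step ends with $\hat\sigma\ge\hat\rho_Y>-1$. The steps of the run have positive slope, so they preserve $\hat\sigma>-1$.

The phase thus ends with $\hat\sigma\in(-1,\tau]$, which is $[-\tau^2,\tau)$ in frame $k+1$. So phase $k+1$ begins, and it begins on its own segment $XY$.

*The start.* Work in frame $k_0$ and let $x_0=X$. Its tilt satisfies $\hat\sigma<-\tau^2$ when $k_0$ is large. While the iterate lies on $XY$ with $\hat\sigma<-\tau^2$, we have $v_t=Y$ and $\bar v_t=X$, so the step moves along $XY$ towards $Y$. Neither rule passes the minimizer of $f_a$ on this segment. Hence $\hat\sigma$ stays at most the slope $(4\tau-1)/5<\tau$ of the segment.

By Proposition 6 we have $h_t\to0$, and so $u_t\to0$. In particular this initial stage ends. It ends on $XY$ with $\hat\sigma\in[-\tau^2,\tau]$. There $\hat w=o(1)$, both atoms are active, and phase $k_0$ begins. By induction, (9) holds from then on.

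#### Pairwise FW

Here we construct the path first and read off the corners from it. Put
$$S_k=4^{-k},\qquad U_k=S_k^p,\qquad\sigma_k=\frac{U_k-U_{k+1}}{S_k+S_{k+1}}.$$

*The path.* Let $\xi_{k_0}$ have height $U_{k_0}$ and tilt $\sigma_{k_0}$. Suppose $\xi_k$ has height $U_k(1+o(1))$ and tilt $\sigma_k$. Phase $k$ starts at $\xi_k$ and takes free steps along lines of slope $-\sigma_k,\sigma_k,-\sigma_k,\dots$ in turn. Call them odd and even steps. By Lemma 8 with $L=1$:

- an odd step increases $w$ and ends with tilt $-\sigma_k(1+o(1))$;
- an even step decreases $w$ and ends with tilt $\sigma_k(1+o(1))$;
- each step lowers the height by $(2+o(1))a\sigma_k^2u^{m-1}=o(U_k)$.

Cut off the first even step that starts at height at most $U_{k+1}$, at the point where the tilt equals $\sigma_{k+1}=\sigma_k/4^{p-1}$. Call this point $\xi_{k+1}$. Its height is $U_{k+1}(1+o(1))$, so the construction continues. The resulting path tends to $0$ and satisfies (9).

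*The corners.* Let $V_k=e_k(-\sigma_k,1)$ and $V_k'=e_k'(-\sigma_k,-1)$ be twice the total displacement of the odd steps and of the even steps of phase $k$, respectively. Since $V_k+V_k'=2(\xi_{k+1}-\xi_k)$,
$$\sigma_k(e_k+e_k')=2(U_k-U_{k+1})(1+o(1)),\qquad e_k-e_k'=o(S_k).$$
So $e_k$ and $e_k'$ both equal $(S_k+S_{k+1})(1+o(1))$. Define
$$P_k^-=-(V_k+V_{k+1}'+V_{k+2}+\cdots),\qquad P_k^+=-(V_k'+V_{k+1}+V_{k+2}'+\cdots).$$
The leading terms telescope, giving $P_k^\pm=\big(U_k(1+o(1)),\pm S_k(1+o(1))\big)$. These points lie in $B$ because $\varphi(s)\sim|s|^p/p$. We also have the exact identities
$$\xi_k=\tfrac12(P_k^-+P_k^+),\qquad P_{k+1}^+-P_k^-=V_k,\qquad P_{k+1}^--P_k^+=V_k'.\tag{13}$$

*The set.* Let $\omega=(4^p-1)/5\ge3$, so that $\sigma_{k-1}=\omega U_k/S_k$. Attach to $P_k^\pm$ all vectors $(1,\mp\sigma)$ with $|\sigma/\sigma_{k-1}-1|\le1/(32\omega)$. We check (8) for $P_k^+$; the other sign is symmetric.

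First use $\sigma=\sigma_{k-1}$ and the ideal points $(U_j,\pm S_j)$. With $r=\pm S_j/S_k\ne1$, the left side of (8) is
$$U_k\big(|r|^p-1-\omega(r-1)\big).$$
For $r\le1/4$ the bracket is at least $|r|^p+1$. For $r\ge4$, convexity gives $(r^p-1)/(r-1)\ge5\omega/3$, so the bracket is at least $\frac25(r^p-1)\ge\frac38r^p$.

Passing to the actual points and tilts changes the left side by at most $(\frac1{16}+o(1))\max(U_j,U_k)$. So (8) holds with $c=3^{-p}/4$ when $k_0$ is large. Let $\mathcal C$ be the set from Lemma 10.

*Pairwise FW follows the path.* Suppose the method is at $\xi_k$ with weight $\frac12$ on each of $P_k^\pm$. Before an odd step the tilt is $\sigma_k(1+o(1))$. So the LMO returns $P_{k+1}^+$, and $P_k^-$ is the unique maximizer of $\Lambda_\sigma$ among $P_k^\pm,P_{k+1}^\pm$.

The odd steps of the path are positive multiples of $V_k$, with coefficients that sum to $\frac12$. So $P_k^-$ is still active, and its weight suffices for the step. By (13), the method takes exactly this step.

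The same holds for even steps, with $P_k^+$ and $P_{k+1}^-$. The last even step exhausts the weight of $P_k^+$ exactly at $\xi_{k+1}$, so the method cuts it off there. The weights are then $\frac12$ on each of $P_{k+1}^\pm$. By induction the method follows the whole path, and no ties occur.

*Starting at an extreme point.* Use line search and put $k=k_0$. Let $\xi'$ minimize $f_a$ on the line through $P_k^+$ of slope $-\sigma_{k-1}$. Apply Lemma 8 at the point where this line meets the axis $w=0$. It shows that $\xi'=\big((1+\omega+o(1))U_k,\,o(S_k)\big)$, with tilt $-\sigma_{k-1}$. Put
$$Q=2\xi'-P_k^+=P_k^-+\big((2\omega+o(1))U_k,\ o(S_k)\big)\in B .$$
Add the pairs $(Q,(-1,0))$ and $(P_k^+,(0,-1))$ to the family before applying Lemma 10.

Condition (8) survives. All distances are at most $3S_k$, and each new left side for distinct points is at least $U_k$. For the old vectors $(1,-\sigma)$ this follows from $\Lambda_\sigma(Q)\ge\Lambda_\sigma(P_k^-)+U_k$.

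The tilt at $Q$ exceeds $\sigma_{k-1}$, so the LMO returns $P_k^+$, and the first step from $Q$ ends at $\xi'$. There the LMO returns $P_k^-$, and the tie for the away atom goes to the older atom $Q$. The direction is $P_k^--Q=2(\xi_k-\xi')$. Since $\Lambda_{\sigma_k}(P_k^--Q)<0$, the objective is still decreasing at $\xi_k$. So the step is maximal, and it ends at $\xi_k$ with the required weights. ∎

### Proof of Corollary 7

Decrease $\alpha_p$ so that it is also valid for $B$, and put $R=(\alpha_p/\alpha)^{1/(p-1)}$. Take an instance $(\mathcal C,f_a)$ from Theorem 3 or Theorem 5, with smoothness constant $1$, and replace it by $(R\,\mathcal C,\ LR^2f_a(\cdot/R))$.

The new set is $(\alpha,p)$-uniformly convex and the new objective is $L$-smooth. Iterates are multiplied by $R$ and primal gaps by $LR^2$. By (2), the $(\mu,\theta)$-HEB holds if we choose
$$a=\frac{2^{m/2}\,m\,R^{m-2}}{L\mu^m}.$$
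For a suitable $C$, the hypothesis of the corollary ensures $a\le a_0$. Finally, $m(\nu-1)=2\nu/p$. So, up to factors depending only on $p$ and $\theta$, the coefficient $LR^2a^{1-\nu}$ equals $L^\nu\mu^{2\nu/p}R^{2\nu(p-1)/p}$, and hence $(L(\mu/\alpha)^{2/p})^\nu$. ∎
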